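# The Secrecy Capacity of Gaussian MIMO Channels with Square-Summable Impulse Responses and Stationary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secrecy capacity of the Gaussian multiple-input multiple-output (MIMO) wiretap channel is known when the impulse responses and the noise correlations have finite length. We allow arbitrary causal square-summable impulse responses and arbitrary stationary Gaussian noises, with the channel known to all terminals. Against an eavesdropper who listens forever, we determine the secrecy capacity with no further assumption. Against an eavesdropper who sees the whole past and stops at the end of the codeword, we determine it whenever the link to the intended receiver has finite Shannon capacity. In both cases the input spectrum must be confined to a subspace determined by the eavesdropper's link. Without this constraint, the finite-memory formula can be positive when the secrecy capacity is zero. Under the same assumptions, all rates below capacity are achieved with semantic security, and we find the exact capacity at error probability $\varepsilon$ and total variation leakage $\delta$ for $\varepsilon+\delta<1$.

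## I. Introduction

A transmitter on a shared medium must be understood by its receiver without informing anyone else who is listening. The wiretap channel (WTC) of Wyner [1] models this task with a transmitter (Tx), an intended receiver (Rx) and an eavesdropper (Ev). Its secrecy capacity was found for general discrete memoryless channels in [2] and for the scalar Gaussian channel in [3]. The memoryless Gaussian MIMO WTC was solved in [4], [5], [6], the last of these using the channel enhancement method of [7].

The work closest to ours is that of Shlezinger, Zahavi, Murin and Dabora [8]. They considered Gaussian MIMO WTCs whose impulse responses and noise correlations vanish beyond a fixed lag, and whose noise spectra are invertible. Under a per-symbol power constraint, they expressed the weak secrecy capacity as a maximum of a log-determinant integral over input spectra. Without secrecy, Gaussian MIMO channels with infinite memory have been treated under regularity conditions [9], [10]. With secrecy, colored noise has been studied in the presence of feedback [11], and a multi-letter information-spectrum formula is available for general channels [12].

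Other secrecy criteria have been examined mainly for memoryless channels. Semantic security [13] was obtained for the scalar Gaussian WTC in [14], and strong secrecy for Gaussian MIMO WTCs in [15]. Converses at non-vanishing error appear in [16], [17], [18], [19]. Without an eavesdropper, it is known that the strong converse fails when power is constrained only in expectation [20].

Finite memory excludes even a one-pole filter or first-order autoregressive noise. One might expect to reach all such channels by truncating the memory and passing to a limit. We show that this can give the wrong answer, even when the noise correlation decays faster than every power of the lag. With infinite memory, Ev may be able to compute linear functions of the codeword with no noise at all.

***Main Contributions:*** We characterize the secrecy capacity for causal square-summable impulse responses and stationary Gaussian noises (Theorem 1). The noise spectra may be unbounded, rank deficient or singular. If Ev listens forever, nothing else is assumed. If Ev stops at the end of the codeword, as in [8], we assume that the Tx–Rx link has finite Shannon capacity, and we show that this assumption cannot simply be omitted. The theorem contains the capacity formula of [8] and replaces weak secrecy by exponentially small semantic leakage. Under the same assumptions we determine the capacity at error $\varepsilon$ and leakage $\delta$, for $\varepsilon+\delta<1$ (Theorem 2).

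Section II sets up the problem and Section III presents the results. Section IV treats special cases and examples, and Section V concludes. The detailed proofs are in the appendices.

## II. Notations and Problem Formulation

### A. Notations

Logarithms are natural, and $\mathrm{TV}$ is total variation distance. We write $A^*$, $A^\dagger$ and $\|A\|_1$ for the conjugate transpose, pseudo-inverse and trace norm. For Hermitian matrices, $d(A,A')$ is the sum of the positive eigenvalues of $A-A'$. It obeys the triangle inequality and is at most $\|A-A'\|_1$. For $A,K\succeq0$, put
$$L(A,K)=\tfrac12\log\det(I+AK).$$

Let $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. A *symbol* is a measurable matrix function with $f(-\omega)=\overline{f(\omega)}$. An integrable symbol has real coefficients $f[\tau]=\langle fe^{j\omega\tau}\rangle$, and $T_n(f)$ is the matrix with blocks $f[i-k]$, $0\le i,k<n$. The same notation applies to measures, with $f$ identified with $f\,d\omega/2\pi$. A symbol is *causal* if $f[\tau]=0$ for $\tau<0$, and *FIR* if it is a polynomial in $z=e^{-j\omega}$. Causal square-integrable symbols satisfy $T_n(fg)=T_n(f)T_n(g)$.

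For real $A\succeq0$, $\mathcal G(A)$ denotes the channel $x\mapsto A^{1/2}x+\xi$ with $\xi$ standard Gaussian. A channel is *simulated* from another by randomized processing of the output. We use two standard facts. First, $\mathcal G(A)$ can be simulated from $\mathcal G(A')$ when $A\preceq A'$. Second, a channel $x\mapsto Fx+\text{noise}$, with Gaussian noise of covariance $\Sigma\succ0$, and the channel $\mathcal G(F^T\Sigma^{-1}F)$ can each be simulated from the other.

### B. Channel Model

The input $X[i]\in\mathbb R^{n_t}$ is zero outside $0\le i<n$, and $X$ denotes the whole block. The outputs are
$$Y[i]=\sum_{\tau\ge0}H[\tau]X[i-\tau]+W[i],\qquad Z[i]=\sum_{\tau\ge0}G[\tau]X[i-\tau]+U[i].\tag{1}$$
Here $H$ and $G$ are causal square-integrable symbols of sizes $n_r\times n_t$ and $n_e\times n_t$. The noises are zero-mean stationary Gaussian processes, independent of the message and the input. Their spectral measures $\mu_W,\mu_U$ are arbitrary, and $S_W,S_U$ denote the densities of the absolutely continuous parts. All terminals know the channel.

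Rx observes $Y[0],\dots,Y[n-1]$. We consider two eavesdroppers, and write $\mathbf Z$ for the observation of either.

- The *block* eavesdropper observes $Z[i]$ for all $i<n$. She thus knows all past noise samples, which corresponds to knowing the initial state in [8].
- The *persistent* eavesdropper observes $Z[i]$ for all $i\in\mathbb Z$.

### C. Definitions

**Definition 1.** A code consists of a message $M$ uniform on a finite set $\mathcal M$, a stochastic encoder producing $X$, and a possibly randomized decoder producing $\hat M$. Its rate is $\frac1n\log|\mathcal M|$. The *per-symbol*, *per-codeword* and *average* power constraints are, respectively,
$$\mathbb E\|X[i]\|^2\le P\ \text{ for all }i,\qquad \|X\|^2\le nP\ \text{ a.s.},\qquad \mathbb E\|X\|^2\le nP.$$
The first is the constraint of [8]. Each of the first two implies the third.

**Definition 2.** Consider a sequence of codes, one for each $n$, whose rates have limit inferior at least $R$. The rate $R$ is:

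- *weakly achievable* if $\Pr(\hat M\ne M)\to0$ and $\frac1nI(M;\mathbf Z)\to0$;
- *semantically achievable* if the maximal error probability and the semantic leakage $\max_{P_M}I(M;\mathbf Z)$ both tend to zero;
- *$(\varepsilon,\delta)$-achievable* if $\limsup\Pr(\hat M\ne M)\le\varepsilon$ and $\limsup\Delta(M;\mathbf Z)\le\delta$, where $\Delta(M;\mathbf Z)=\mathrm{TV}(P_{M\mathbf Z},P_MP_{\mathbf Z})$.

Each capacity is the supremum of the corresponding achievable rates.

For $s>0$ put
$$a_s=H^*(S_W+sI)^{-1}H,\qquad b_s=G^*(S_U+sI)^{-1}G.$$
These symbols are integrable and increase as $s\downarrow0$. For a symbol $Q\succeq0$ define
$$I_r(Q)=\lim_{s\downarrow0}\langle L(a_s,Q)\rangle,\qquad I_e(Q)=\lim_{s\downarrow0}\langle L(b_s,Q)\rangle .$$

**Definition 3.** An $n_t\times1$ symbol $x$ is *masked* if
$$\lim_{s\downarrow0}\langle x^*b_sx\rangle<\infty\tag{2}$$
and $x$ is bounded and causal (for the block eavesdropper) or FIR (for the persistent eavesdropper). Let $\rho$ be the largest number of masked symbols that are linearly independent on a set of frequencies of positive measure. Let $\Phi_0$ have such symbols as its $\rho$ columns. The *masked subspace* is
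$$V(\omega)=\operatorname{range}\Phi_0(\omega)\subseteq\mathbb C^{n_t},$$
with $V=\{0\}$ if $\rho=0$.

Condition (2) says that the pulse $x$ reaches Ev with finite total signal-to-noise ratio. By maximality of $\rho$, every masked symbol takes values in $V(\omega)$ almost everywhere (a.e.). Hence $V$ does not depend on the choice of $\Phi_0$; see Lemma A.2.

## III. The Secrecy Capacity

Define
$$C_V(P)=\sup\big\{I_r(Q)-I_e(Q):\ Q\succeq0,\ \langle\operatorname{tr}Q\rangle\le P,\ \operatorname{range}Q(\omega)\subseteq V(\omega)\text{ a.e.}\big\}.\tag{3}$$
Lemma A.2 shows that $I_e(Q)<\infty$ for all these $Q$, so $C_V(P)\in[0,\infty]$ is well defined.

**Theorem 1.** *Consider the channel (1) with $P>0$, and assume one of the following:*

*(i) the eavesdropper is persistent;*

*(ii) the eavesdropper is the block eavesdropper, and $I_r(I)<\infty$.*

*Then, under each of the three power constraints, the weak and the semantic secrecy capacities both equal $C_V(P)$. At every rate below $C_V(P)$, the maximal error probability and the semantic leakage can be made exponentially small in $n$.*

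Taking $G=0$ in (i) shows that the Shannon capacity of the Tx–Rx link is
$$C_0(P)=\sup\{I_r(Q):\ Q\succeq0,\ \langle\operatorname{tr}Q\rangle\le P\}.$$
By Lemma A.1, $C_0(P)$ is finite exactly when $I_r(I)<\infty$. This is the meaning of the assumption in (ii).

***Proof Outline:***

- Subsection III-A achieves (3) by modulating masked pulses with a Gaussian codebook.
- Subsection III-B gives a converse for a single Gaussian vector channel, with error terms that do not depend on the channel gains.
- Subsection III-C compares (1) with such a channel and completes the proof. The main step is to show that input directions outside $V$ are exposed to Ev.

### A. Achievability

**Proposition 1.** *For every channel (1), either eavesdropper, and $0<R<C_V(P)$, there is $c>0$ such that for all large $n$ some code of rate at least $R$ has maximal error probability and semantic leakage at most $e^{-cn}$. The code meets the per-codeword constraint, and it meets the per-symbol constraint conditionally on each message.*

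The proof is in Appendix B. It reduces both links to finite-dimensional Gaussian channels and then applies the resolvability method of [21].

**Comment 1.** These codes tolerate earlier traffic when $H$ and $G$ have absolutely summable coefficients. Suppose inputs of per-symbol power at most $P$, independent of everything else, were sent before time $0$. An Ev who is told these inputs subtracts them, so the leakage bound still holds. At Rx they add a vector $v$ with
$$\mathbb E\|v\|^2\le P\sum_{i=0}^{n-1}\Big(\sum_{\tau>i}\|H[\tau]\|\Big)^2=o(n).$$
Our decoder first adds white noise of some variance $s>0$. By the Cauchy–Schwarz inequality, its error probability given $v$ is at most $\exp(-cn/2+\|v\|^2/2s)$. The overall error probability therefore still vanishes.

### B. A Converse for a Single Block

For real $N\times N$ matrices $A,B\succeq0$ and $\lambda>0$, let
$$\Psi_\lambda(A,B)=\max_{K\succeq0}\{L(A,K)-L(B,K)-\lambda\operatorname{tr}K\},$$
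where $K$ is real. For complex matrices, $\psi_\lambda(A,B)$ denotes the same maximum over complex $K$.

**Proposition 2.** *Let a uniform message $M$ be encoded into $X\in\mathbb R^N$, and let $\tilde X$ be a function of $X$. Let $Y$ and $Z$ be the outputs of $\mathcal G(A)$ and $\mathcal G(B)$, and let $\hat M$ be a randomized function of $(Y,\tilde X)$. Then*
$$I(M;\hat M)-I(M;Z,\tilde X)\le\Psi_\lambda(A,B)+\lambda\,\mathbb E\|X\|^2,\tag{4}$$
*and for all $E_0,t>0$,*
$$\Pr(\hat M=M,\ \|X\|^2\le E_0)\le\Delta(M;Z,\tilde X)+e^{-t}+\frac{2\lambda E_0+2N}{t^2}+\frac{e^{\Psi_\lambda(A,B)+\lambda E_0+2t}}{|\mathcal M|}.\tag{5}$$

The proof is in Appendix C. It combines channel enhancement [6], [7] with the hypothesis-testing argument of [17], [19].

### C. The Converse for the Channel with Memory

**Proposition 3.** *Assume (i) or (ii), and let $p>0$ and $R>C_V(p)$. There are $\lambda,\gamma>0$, matrices $A_n,B_n\succeq0$ of size $nn_t$, and linear functions $\tilde X$ of $X$ such that:*

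*(a) the observation of Rx can be simulated from $\tilde X$ and the output of $\mathcal G(A_n)$;*

*(b) Ev can compute $\tilde X$ and simulate the output of $\mathcal G(B_n)$;*

*(c) $\Psi_\lambda(A_n,B_n)+\lambda np\le n(R-\gamma)$ for all large $n$.*

*If $V=\mathbb C^{n_t}$ a.e., then (b) requires only $Z[0],\dots,Z[n-1]$.*

The proof is in Appendix D.

*Proof of Theorem 1.* Proposition 1 gives achievability. For the converse, suppose $R>C_V(P)$ is weakly achievable under the average constraint. Apply Proposition 3 with $p=P$. Then (4), data processing and Fano's inequality give
$$\Pr(\hat M=M)\log|\mathcal M|-\log2-I(M;\mathbf Z)\le n(R-\gamma).$$
Dividing by $n$ and letting $n\to\infty$ yields a contradiction. ∎

**Comment 2.** The assumption in (ii) cannot be omitted. Take the scalar channel with $W=U=0$, $H=1$ and $G=z$. Then $V=\{0\}$, so $C_V(P)=0$. Yet the block eavesdropper misses the last input sample, which Rx receives without noise, so the secrecy capacity is infinite.

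### D. Non-Vanishing Error and Leakage

**Theorem 2.** *Assume (i) or (ii), and let $P>0$, $\varepsilon,\delta\ge0$ and $\varepsilon+\delta<1$. Under the per-symbol or the average constraint, the $(\varepsilon,\delta)$-capacity is*
$$\sup\big\{\min\{C_V(p),C_0(p_0)\}:\ p,p_0>0,\ (1-\varepsilon-\delta)p+\delta p_0\le P\big\}.\tag{6}$$
*Under the per-codeword constraint it is $C_V(P)$.*

The proof is in Appendix E. For $\delta=0$, expression (6) equals $C_V(P/(1-\varepsilon))$, which extends the known result for white noise without secrecy [20]. For $\delta>0$, Tx saves further power by using an ordinary channel code with probability $\delta$.

## IV. Discussion and Examples

### A. Channels with Finite Memory

**Corollary 1.** *Suppose the impulse responses and noise correlations vanish beyond lag $m$, and neither $\det S_W$ nor $\det S_U$ is identically zero. Against either eavesdropper, the weak and semantic secrecy capacities equal*
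$$\sup_{Q\succeq0:\ \langle\operatorname{tr}Q\rangle\le P}\ \frac1{2\pi}\int_0^\pi\log\frac{\det(I+HQH^*S_W^{-1})}{\det(I+GQG^*S_U^{-1})}\,d\omega.\tag{7}$$
*The same value is the secrecy capacity under the definition of [8], which takes the worst case over initial states.*

*Proof.* The nonzero trigonometric polynomial $\det S_W$ has an integrable logarithm, so $I_r(I)<\infty$. The columns of $z^{mn_e}(\det S_U)I$ are FIR and satisfy (2), so $V=\mathbb C^{n_t}$. Theorem 1 now gives (7).

In [8] the two noises are independent, and the initial state consists of the last $m$ inputs and noise samples. Precede our codewords by $m$ zeros and let Rx discard the first $m$ outputs. The remaining outputs do not depend on the state, and the deterministic maximum a posteriori decoder does at least as well on average as ours. Changing the state only translates the conditional law of Ev's outputs by a known vector. Her leakage is thus the same for every state, and is at most that of the block eavesdropper.

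Conversely, take a code in the sense of [8], set the past inputs to zero, and average over the past noise. The result is reliable and weakly secret from $Z[0],\dots,Z[n-1]$. By the last sentence of Proposition 3, our converse applies to it. ∎

Expression (7) is the formula of [8, Thm. 1].

### B. Scalar Channels

**Corollary 2.** *Let $n_t=n_r=n_e=1$ and $G\not\equiv0$.*

1. *If $I_r(I)<\infty$, the secrecy capacity against the block eavesdropper is (3) with $V=\mathbb C$ when $\langle\log S_U\rangle>-\infty$, and is zero otherwise.*
2. *The secrecy capacity against the persistent eavesdropper is (3) with $V=\mathbb C$ when $\langle|xG|^2/S_U\rangle<\infty$ for some nonzero FIR symbol $x$, and is zero otherwise.*

*Proof.* Part 2 restates Definition 3. For part 1, let $x\not\equiv0$ be masked. Then
$$-\log S_U\le|xG|^2/S_U-\log|xG|^2,$$
and the right side is integrable by fact (F1) of Appendix A. Conversely, if $\log S_U$ is integrable, fact (F2) gives a causal $x$ with $|x|^2=\min\{1,S_U\}$. This $x$ is masked. ∎

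For example, let $H=2$ and $G=1$, let $W$ be white with unit variance, and let $U$ have the spectral density
$$S_U(\omega)=\exp\big(-|\sin(\omega/2)|^{-\kappa}\big),\qquad\kappa>0.$$
This density is smooth and vanishes only at $\omega=0$, so the correlation of $U$ decays faster than every power. Near $\omega=\pi$ we have $1/S_U<4$, so (7) is positive for every $\kappa$. The actual secrecy capacities are:

| | Block eavesdropper | Persistent eavesdropper |
|---|---|---|
| $\kappa<1$ | the value (7) | $0$ |
| $\kappa\ge1$ | $0$ | $0$ |

The Fejér means of $S_U$ are finite-memory spectra that converge uniformly to $S_U$. By (7), their secrecy capacities stay bounded away from zero. Truncating the memory therefore does not lead to the correct limit.

### C. A MIMO Example

Let $n_t=n_r=2$ and $H=I$, and let $W$ be white with identity covariance. Give Ev a single noiseless antenna with $G=(g,\,-1)$, where $g$ is bounded and causal. Condition (2) becomes $Gx=0$.

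For the block eavesdropper, $V$ is spanned by $(1,g)^T$, and (3) equals $\frac12\log(1+P)$. For the persistent eavesdropper, a nonzero FIR solution exists exactly when $g$ is a rational function of $z$. The secrecy capacity is then $\frac12\log(1+P)$ for rational $g$, and zero for every other $g$.

## V. Conclusions

For causal square-summable impulse responses and stationary Gaussian noises, the secrecy capacity is given by the log-determinant expression restricted to the masked subspace. This holds for every such channel against a persistent eavesdropper. Against a block eavesdropper it holds whenever the Tx–Rx link has finite capacity. In these settings semantic security costs no rate, and Theorem 2 gives the exact gain from tolerating errors and leakage with $\varepsilon+\delta<1$. We have not characterized the block model when the Tx–Rx link has infinite capacity.

## Appendix A: Preliminaries

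We use three classical facts; see [22] for the first and [23], [24] for the others.

**(F1)** A causal square-integrable scalar symbol $f\not\equiv0$ has integrable $\log|f|$. In particular $f\ne0$ a.e.

**(F2)** If a symbol $f\succeq0$ and $\log\det f$ are integrable, then $\frac1n\log\det T_n(f)\to\langle\log\det f\rangle$. Moreover $f=\Xi\Xi^*$ for a causal square matrix symbol $\Xi$ with $\log\det(\Xi[0]\Xi[0]^T)=\langle\log\det f\rangle$.

**(F3)** (Wold decomposition.) A zero-mean stationary Gaussian process is a sum $U=U^{r}+U^{d}$ of independent stationary processes. The process $U^r$ is white noise filtered by a causal square-integrable symbol $\Theta$. Every $U^d[i]$ is a function of $(U[k])_{k<0}$.

**Lemma A.1.** *The function $L$ is nondecreasing in each argument. For $N\times N$ positive semidefinite matrices, $0<\theta\le1$ and $t,\eta>0$,*
$$L(A,\theta K)\ge L(A,K)+\tfrac N2\log\theta,\qquad L(A,K)\le L(A,tI)+\frac{\operatorname{tr}K}{2t},\tag{8}$$
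$$L(A+A',K)\le L(A,K)+L(A',K),\qquad L(A,K)\le L(A',K)+\tfrac12\sqrt{d(A,A')\operatorname{tr}K},\tag{9}$$
$$\Psi_{\lambda+2\eta}(A,B)\le\Psi_\lambda(A',B')+\frac{d(A,A')+d(B',B)}{16\eta}.\tag{10}$$
*Inequality (10) also holds for $\psi$.*

*Proof.* Monotonicity is standard, and the first bound in (8) follows from $1+\theta u\ge\theta(1+u)$. For the second, use $L(A,K)\le L(A,tI+K)$ and the concavity of $L(A,\cdot)$, whose gradient at $tI$ is at most $I/2t$.

The first bound in (9) is the inequality $\det(I+F+F')\le\det(I+F)\det(I+F')$ for $F,F'\succeq0$. For the second, let $D$ be the positive part of $A-A'$, so that $A\preceq A'+D$. Since $\log(1+u)\le\sqrt u$,
$$2L(D,K)\le\|D^{1/2}K^{1/2}\|_1\le\sqrt{\operatorname{tr}D\operatorname{tr}K}.$$
Finally, (10) follows from (9) and $\frac12\sqrt{uv}\le\eta v+u/16\eta$. ∎

From now on let $b=G^*S_U^\dagger G$.

**Lemma A.2.** *The matrix $\Phi_0$ has rank $\rho$ a.e., every masked symbol lies in $V$ a.e., and $GV\subseteq\operatorname{range}S_U$ a.e. Every $Q$ feasible in (3) satisfies $I_e(Q)=\langle L(b,Q)\rangle<\infty$.*

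*Proof.* The case $\rho=0$ is trivial. Otherwise some $\rho\times\rho$ minor $\chi$ of $\Phi_0$ is a nonzero bounded causal symbol, so (F1) gives the first claim. Maximality of $\rho$ gives the second.

As $s\downarrow0$, $v^*b_sv$ increases to $v^*bv$ if $Gv\in\operatorname{range}S_U$, and to $\infty$ otherwise. With (2) and monotone convergence, this gives the third claim, the formula for $I_e$, and the integrability of $\operatorname{tr}(\Phi_0^*b\Phi_0)$.

Write $Q=\Phi_0\Omega\Phi_0^*$ with $\Omega=\Phi_0^\dagger Q\Phi_0^{\dagger*}$. Since $\Phi_0$ is bounded, $\|\Phi_0^\dagger\|\le C/|\chi|$ for a constant $C$. Hence
$$L(b,Q)\le\tfrac\rho2\log\big(1+C^2|\chi|^{-2}\operatorname{tr}(\Phi_0^*b\Phi_0)\operatorname{tr}Q\big),$$
which is integrable by (F1). ∎

**Lemma A.3.** *Let $F$ be a square-integrable symbol, let $\mu$ be a spectral measure whose absolutely continuous part has density $S$, and let $s>0$. Put*
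$$f=F^*(S+sI)^{-1}F,\qquad J_n=T_n(F)^T(T_n(\mu)+sI)^{-1}T_n(F).$$
*Then $d(T_n(f),J_n)=o(n)$.*

*Proof.* Let $\mu'=\mu+sI\,d\omega/2\pi$. Set $\Gamma_0=(S+sI)^{-1}F$, except that $\Gamma_0=0$ on a symmetric null set carrying the singular part of $\mu$. Then $d\mu'\,\Gamma_0=F\,d\omega/2\pi$ and $\int\operatorname{tr}(\Gamma_0^*d\mu'\,\Gamma_0)=\langle\operatorname{tr}f\rangle<\infty$.

Fix $\eta>0$. Truncating $\Gamma_0$ and then approximating in $L^2(\operatorname{tr}\mu')$, we find a trigonometric polynomial symbol $\Gamma$ for which the measure $(\Gamma-\Gamma_0)^*d\mu'(\Gamma-\Gamma_0)$ has total trace at most $\eta$. This measure equals $f-\nu$, where
$$\nu=\Gamma^*F+F^*\Gamma-\Gamma^*\mu'\Gamma .$$
Therefore $d(T_n(f),T_n(\nu))\le n\eta$.

Completing the square gives
$$J_n\succeq T_n(\Gamma)^TT_n(F)+T_n(F)^TT_n(\Gamma)-T_n(\Gamma)^TT_n(\mu')T_n(\Gamma).$$
The right side agrees with $T_n(\nu)$ outside a bounded number of rows and columns at the ends of the block, and all entries are bounded uniformly in $n$. The difference has bounded rank and Frobenius norm $O(\sqrt n)$. Thus $d(T_n(f),J_n)\le n\eta+O(\sqrt n)$, and $\eta$ is arbitrary. ∎

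## Appendix B: Proof of Proposition 1

### Step 1: Choosing the pulses

Take a feasible $Q$ with $I_r(Q)-I_e(Q)>R$. By (8) we may assume $\langle\operatorname{tr}Q\rangle<P$. Fix $s>0$ with $\langle L(a_s,Q)-L(b,Q)\rangle>R$.

Write $Q=\Phi_0\Omega\Phi_0^*$. Setting $\Omega=0$ where its norm is very large preserves both strict inequalities, so we may assume that $\Omega$ is bounded. The Fejér means $\Gamma_k$ of $\Omega^{1/2}$ are uniformly bounded and converge to it a.e. By dominated convergence, both inequalities hold for $\Phi_0\Gamma_k\Gamma_k^*\Phi_0^*$ with $k$ large. Multiply $\Gamma_k$ by a power of $z$ to make it FIR, and put $\Phi=\Phi_0\Gamma_k$.

The columns of $\Phi$ are masked. Put $I_1=\langle L(a_s,\Phi\Phi^*)\rangle$ and $I_2=\langle L(b,\Phi\Phi^*)\rangle$. For some $\gamma>0$,
$$P':=\langle\operatorname{tr}\Phi\Phi^*\rangle<P,\qquad I_1-I_2>R+5\gamma.$$

A vector $u\in\mathbb R^{\rho n}$ is sent as the convolution $x=\Phi*u$. Against the block eavesdropper, Tx sends the first $n$ samples of $x$. By causality, her observation is the same as if all of $x$ had been sent. Against the persistent eavesdropper $\Phi$ is FIR, and Tx sends all $n+O(1)$ samples. In both cases it suffices to protect the entire output produced by the untruncated $x$.

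### Step 2: The two links as channels from $u$

Rx adds white noise of variance $s$ to its first $n$ outputs, and then simulates $\mathcal G(A_n)$, where $A_n$ is the matrix $J_n$ of Lemma A.3 for $F=H\Phi$ and $\mu=\mu_W$. That lemma, (9) and (F2) give
$$L(A_n,I)\ge nI_1-o(n).$$

For Ev, let $F=(S_U^\dagger)^{1/2}G\Phi$. This symbol is square-integrable, and $G\Phi=S_U^{1/2}F$ by Lemma A.2. In distribution, $U=S_U^{1/2}*E+U'$, where $E$ is white and $U'$ is independent of $E$. Let $E'$ be the projection of $E$ on the finite-dimensional subspace $\{F*u:u\in\mathbb R^{\rho n}\}$ of $\ell^2$. Then
$$Z=S_U^{1/2}*(F*u+E')+\big(S_U^{1/2}*(E-E')+U'\big).$$
The last term is independent of $(u,E')$. Hence the whole output of Ev can be simulated from $F*u+E'$, and so from $\mathcal G(B_n)$ with $B_n=T_n(F^*F)=T_n(\Phi^*b\Phi)$. By (F2),
$$L(B_n,I)=nI_2+o(n).$$

### Step 3: Coding

Let $u$ be standard Gaussian. After diagonalizing $A$, the information density of $\mathcal G(A)$ has the law of
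$$L(A,I)+\sum_{l=1}^{\rho n}c_l\zeta_l\zeta_l'.$$
Here the $\zeta_l,\zeta'_l$ are independent standard Gaussians, and $c_l^2=\alpha_l/(1+\alpha_l)\le1$ for the eigenvalues $\alpha_l$ of $A$. The sum has moment generating function at most $(1-t^2)^{-\rho n/2}$ for $|t|<1$. Deviations of order $n$ therefore have exponentially small probability, uniformly in $A$. Let $\imath_1,\imath_2$ be the information densities for $A_n,B_n$.

Put $m_1=\lceil e^{n(R+\gamma)}\rceil$ and $m_2=\lceil e^{n(I_2+2\gamma)}\rceil$. For each of $2m_1$ messages, draw $m_2$ independent standard Gaussian vectors $u$. The encoder chooses uniformly among them. For a fixed message, each of the following four quantities has exponentially small expectation.

1. *The error probability.* Threshold decoding bounds its expectation by $\Pr(\imath_1\le n(I_1-\gamma))+2m_1m_2e^{-n(I_1-\gamma)}$.
2. *The total variation distance between the output laws of $\mathcal G(B_n)$ under this message and under Gaussian $u$.* The soft-covering lemma [21], [25] bounds its expectation by $\Pr(\imath_2>\log\tau)+\frac12\sqrt{\tau/m_2}$ for every $\tau>0$. Take $\tau=e^{n(I_2+\gamma)}$.
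3. *The fraction of its vectors with $\|x\|^2>nP$.* We have $\|x\|^2=u^TT_n(\Phi^*\Phi)u$. This matrix has trace $nP'$ and bounded norm, so the Chernoff bound applies.
4. *The indicator that, at some transmitted time $i$, the mean of $\|x[i]\|^2$ over its $m_2$ vectors exceeds $P$.* Each $\|x[i]\|^2$ has mean at most $P'$ and variance at most $2P^2$. Chebyshev's inequality and a union bound give probability $O(n/m_2)$.

Fix a codebook for which the sum of the four quantities, averaged over messages, is exponentially small. Keep the better half of the messages. For each of them the sum is exponentially small, so the indicator is zero.

Now replace by zero every vector with $\|x\|^2>nP$. Both power constraints hold, and the first two quantities grow by at most the third.

For any law of $M$ we then have $\Delta:=\Delta(M;\mathbf Z)\le e^{-c'n}$ for some $c'>0$. Two laws on $m_1$ points at total variation distance $t$ have entropies within $t\log m_1+h(t)$ of each other, where $h$ is the binary entropy. Apply this to $P_M$ and $P_{M|\mathbf Z}$ and use concavity. It gives $I(M;\mathbf Z)\le\Delta\log m_1+h(\Delta)$, which is exponentially small. ∎

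## Appendix C: Proof of Proposition 2

Put $J(A,K)=(I+AK)^{-1}A$ and $f(K)=L(A,K)-L(B,K)-\lambda\operatorname{tr}K$. Since $f(K)\to-\infty$ as $\operatorname{tr}K\to\infty$, the maximum is attained. The gradient of $L(A,\cdot)$ is $\frac12J(A,\cdot)$. So every maximizer, in the real or the complex problem, satisfies the optimality conditions
$$K,\Lambda\succeq0,\qquad\Lambda K=0,\qquad J(A,K)+\Lambda=J(B,K)+2\lambda I\tag{11}$$
for some $\Lambda$.

**Lemma C.1.** *Every real solution of (11) has $f(K)=\Psi_\lambda(A,B)$. Moreover, there are $D\succeq0$ with $B+D\succeq A$ and a conditional density $q(y'|z)$ with the following property. Let $Z,Y'$ be conditionally independent outputs of $\mathcal G(B),\mathcal G(D)$, let $w$ be the transition density of $\mathcal G(D)$, and let $\imath=\log\frac{w(Y'|X)}{q(Y'|Z)}$. Then for every $x$,*
$$\mathbb E[\imath\mid X=x]=\Psi_\lambda(A,B)+\lambda\|x\|^2,\qquad\operatorname{Var}[\imath\mid X=x]\le2\lambda\|x\|^2+2N.\tag{12}$$

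*Proof.* Let $\tilde A=A+\Lambda$. Then $\tilde AK=AK$ and $(I+AK)\Lambda=\Lambda$, so
$$L(\tilde A,K)=L(A,K),\qquad J(\tilde A,K)=J(B,K)+2\lambda I.\tag{13}$$

We first show that $\tilde A\succeq B$. For $C\succeq0$, the convex function $v\mapsto(x-Kv)^TC(x-Kv)+v^TKv$ attains its minimum $x^TJ(C,K)x$ at $v=C(I+KC)^{-1}x$. Given $y$, take $x=(I+KB)y$ and $v=By$. Then
$$y^TBy+v^TKv=x^TJ(B,K)x\le x^TJ(\tilde A,K)x\le y^T\tilde Ay+v^TKv.$$
Hence $D=\tilde A-B\succeq0$.

Let $q(\cdot|z)=\mathcal N(Ez,\Sigma)$ be the conditional law of $Y'$ given $Z=z$ when $X\sim\mathcal N(0,K)$. For a fixed input $x$, write
$$\Sigma^{-1/2}(Y'-EZ)=\Gamma x+\eta,$$
where $\eta$ is linear in the channel noises. Under the Gaussian input this vector is standard, so $\operatorname{Cov}\eta=I-\Gamma K\Gamma^T$.

Under that input, $(Z,Y')$ has covariance $I+FKF^T$, where $F$ stacks $B^{1/2}$ and $D^{1/2}$. Apply the Schur complement formulas to its determinant, and to the quadratic form of its inverse at $Fx$. They give
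$$\tfrac12\log\det\Sigma=L(\tilde A,K)-L(B,K),\qquad\Gamma^T\Gamma=J(\tilde A,K)-J(B,K)=2\lambda I.$$
With $\xi'$ the noise in $Y'$, we have
$$\imath=\tfrac12\log\det\Sigma+\lambda\|x\|^2+(\Gamma x)^T\eta+\tfrac12\big(\|\eta\|^2-\|\xi'\|^2\big).$$
Since $\mathbb E\|\eta\|^2=N-2\lambda\operatorname{tr}K$, the mean is $f(K)+\lambda\|x\|^2$ by (13). The last two terms are uncorrelated. As $\operatorname{Cov}\eta\preceq I$, their variances are at most $2\lambda\|x\|^2$ and $2N$.

Finally, for any $K'\succeq0$ and $X\sim\mathcal N(0,K')$,
$$L(A,K')-L(B,K')\le L(\tilde A,K')-L(B,K')=I(X;Y'|Z)\le\mathbb E\,\imath=f(K)+\lambda\operatorname{tr}K'.$$
Thus $f(K)=\Psi_\lambda(A,B)$. ∎

We now prove the proposition. Its claims involve only the two marginal channels. Since $B+D\succeq A$, we may assume that $\hat M$ is produced from $(Y',Z,\tilde X)$. Then
$$I(M;\hat M)-I(M;Z,\tilde X)\le I(M;Y'|Z,\tilde X)\le I(X;Y'|Z,\tilde X)\le\mathbb E\,\imath,$$
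and (12) gives (4).

For (5), let $\mathcal E$ be the event that the posterior probability of the transmitted message given $(Z,\tilde X)$ exceeds $e^t/|\mathcal M|$. At most $e^{-t}|\mathcal M|$ messages can have such a posterior. So $\mathcal E$ has probability at most $e^{-t}$ under $P_MP_{Z\tilde X}$, and
$$\Pr(\mathcal E)\le\Delta(M;Z,\tilde X)+e^{-t}.$$

Put $\tau=\Psi_\lambda(A,B)+\lambda E_0+t$. By (12) and Chebyshev's inequality,
$$\Pr(\imath>\tau,\ \|X\|^2\le E_0)\le(2\lambda E_0+2N)/t^2.$$

Let $\Pr'$ be the law under which $Y'$ is drawn from $q(\cdot|Z)$ instead. Then $d\Pr/d\Pr'=e^{\imath}$. Under $\Pr'$, the variables $M$ and $\hat M$ are independent given $(Z,\tilde X)$. Therefore
$$\Pr(\hat M=M,\ \imath\le\tau,\ \mathcal E^c)\le e^\tau\,{\Pr}'(\hat M=M,\ \mathcal E^c)\le e^{\tau+t}/|\mathcal M|.$$
Adding the three bounds proves (5). ∎

## Appendix D: Proof of Proposition 3

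We first bound $\Psi_\lambda$ for nearly Toeplitz matrices. We then treat Ev and Rx in turn, and finally pass to the limit.

### Step 1: Passing to the frequency domain

As in [8], we compare with a circular channel. Here the comparison is made through (10), which does not require finite memory.

**Lemma D.1.** *Let $\alpha,\beta\succeq0$ be integrable symbols, let $B_n\succeq0$ satisfy $d(T_n(\beta),B_n)=o(n)$, and let $\lambda>\lambda_0>0$. Then*
$$\limsup_n\tfrac1n\Psi_\lambda(T_n(\alpha),B_n)\le\langle\psi_{\lambda_0}(\alpha,\beta)\rangle.$$

*Proof.* Put $\eta=(\lambda-\lambda_0)/4$ and $\lambda_1=\lambda_0+2\eta$. Given $\kappa>0$, choose Fejér means $\tilde\alpha,\tilde\beta\succeq0$ with $\langle\|\alpha-\tilde\alpha\|_1+\|\beta-\tilde\beta\|_1\rangle\le\kappa$. Let $A_n^\circ,B_n^\circ$ be the real block circulant matrices whose Fourier blocks are $\tilde\alpha(\omega_k),\tilde\beta(\omega_k)$, with $\omega_k=2\pi k/n$.

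These matrices differ from $T_n(\tilde\alpha),T_n(\tilde\beta)$ in $O(1)$ bounded entries. Also $\|T_n(f)\|_1\le n\langle\|f\|_1\rangle$ for every integrable $f$. Hence (10) gives
$$\Psi_\lambda(T_n(\alpha),B_n)\le\Psi_{\lambda_1}(A_n^\circ,B_n^\circ)+\frac{n\kappa+o(n)}{16\eta}.$$

At each $\omega_k$, choose a maximizer and a multiplier satisfying (11) with $\lambda_1$. Use the real problem at $0$ and $\pi$. Elsewhere use the complex problem, with conjugate choices at opposite frequencies. The block circulant matrices assembled from these choices are real and solve (11) for $(A_n^\circ,B_n^\circ)$. By Lemma C.1,
$$\Psi_{\lambda_1}(A_n^\circ,B_n^\circ)\le\sum_{k=0}^{n-1}\psi_{\lambda_1}\big(\tilde\alpha(\omega_k),\tilde\beta(\omega_k)\big).$$

Compare the $k$th term with $\psi_{\lambda_0}(\alpha(\omega),\beta(\omega))$ by (10), and average over the arc $|\omega-\omega_k|\le\pi/n$. Since $\tilde\alpha,\tilde\beta$ are uniformly continuous, the sum is at most $n\langle\psi_{\lambda_0}(\alpha,\beta)\rangle+(n\kappa+o(n))/16\eta$. Let $n\to\infty$ and then $\kappa\to0$. ∎

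### Step 2: What the eavesdropper learns

**Lemma D.2.** *There are integrable symbols $\beta_1\preceq\beta_2\preceq\cdots$ such that, for a.e. $\omega$,*
$$\beta_k\succeq b_{1/k},\qquad v^*\beta_k(\omega)v\to\infty\ \text{ for every }v\notin V(\omega).\tag{14}$$
*For each $k$, Ev can simulate channels $\mathcal G(B_n)$ with $d(T_n(\beta_k),B_n)=o(n)$.*

*For the persistent eavesdropper there is also an FIR symbol $\Pi=\Pi^2$, with $\operatorname{range}\Pi=V$ a.e., such that she can compute $T_n(I-\Pi)X$ almost surely.*

*Proof.* If $V=\mathbb C^{n_t}$, take $\Pi=I$ and $\beta_k=b_{1/k}$. Ev adds white noise of variance $1/k$ to $Z[0],\dots,Z[n-1]$, and Lemma A.3 applies. We now treat general $V$.

*The block eavesdropper.* She observes $Z[i]=U[i]$ for $i<0$, so by (F3) she can subtract $U^d$. The remaining noise has spectral density $\Theta\Theta^*\preceq S_U$. She adds white noise of variance $1/k$, and Lemma A.3 applies with
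$$\beta_k=G^*(\Theta\Theta^*+I/k)^{-1}G\succeq b_{1/k}.$$
Here $v^*\beta_kv$ stays bounded only if $Gv\in\operatorname{range}\Theta$. It remains to show that such a $v$ lies in $V$.

By (F2) there is a causal scalar symbol $\chi$ with $|\chi|=(1+\|G\|+\|\Theta\|)^{-1}$. The matrix $\chi\,[G,\,-\Theta]$ is bounded and causal, and so are its minors. Choose a minor of largest order that is not identically zero. By (F1) it is nonzero a.e. Cramer's rule then gives finitely many bounded causal vectors $(x_l,y_l)$ that span the kernel of $[G,\,-\Theta]$ at a.e. frequency. (If the matrix is zero, take the standard basis.)

Since $Gx_l=\Theta y_l$ and $\Theta\Theta^*\preceq S_U$, we have $x_l^*b_sx_l\le\|y_l\|^2$ for all $s$. So each $x_l$ is masked. Any $v$ with $G(\omega)v\in\operatorname{range}\Theta(\omega)$ is a combination of the $x_l(\omega)$, and hence lies in $V(\omega)$.

*The persistent eavesdropper.* The FIR vectors with values in $V$ a.e. form a submodule of $\mathbb R[z]^{n_t}$. The quotient is finitely generated and torsion-free, hence free. So the submodule is a direct summand, and is the image of a polynomial matrix $\Pi=\Pi^2$. The columns of $\Pi$ lie in $V$, and $\Pi x=x$ for every masked $x$. Thus $\operatorname{range}\Pi=\ker(I-\Pi)=V$ a.e.

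The next argument is a version of the Cameron–Martin dichotomy [26]. Identify an input block with an FIR symbol $x$ of degree less than $n$. For any finitely supported real sequence $\varphi$, Ev can compute
$$\sum_i\varphi[i]^TZ[i]=\ell_\varphi^Tx+U_\varphi,\qquad\text{where}\quad\ell_\varphi^Tx=\langle\varphi^*Gx\rangle,\quad\mathbb EU_\varphi^2=\int\varphi^*d\mu_U\,\varphi .$$
Let $\mathcal K$ be the closure of the subspace $\{(\ell_\varphi,U_\varphi)\}$ of $\mathbb R^{nn_t}\times L^2$, and let $\mathcal N=\{\ell:(\ell,0)\in\mathcal K\}$. For $\ell\in\mathcal N$ there is a sequence of $\varphi$'s with $\ell_\varphi\to\ell$ and $U_\varphi\to0$ almost surely. Hence Ev can compute the orthogonal projection of $X$ on $\mathcal N$.

We claim that every $x\in\mathcal N^\perp$ is masked. If $(\ell,u)\in\mathcal K$ and $\ell'$ is the projection of $\ell$ on $\mathcal N^\perp$, then $(\ell',u)\in\mathcal K$. The ratio $\|\ell'\|/\|u\|_{L^2}$ is bounded, since otherwise compactness would produce a unit vector in $\mathcal N\cap\mathcal N^\perp$. So for $x\in\mathcal N^\perp$ there is a constant $C$ with
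$$|\langle\varphi^*Gx\rangle|^2\le C\int\varphi^*d\mu_U\,\varphi\quad\text{for all }\varphi.$$
By density in $L^2(d\omega+\operatorname{tr}d\mu_U)$, this extends to all bounded symbols $\varphi$.

Take $\varphi=1_{\mathcal S}(S_U+sI)^{-1}Gx$, where $\mathcal S$ is the set $\{\|Gx\|\le r\}$ with a symmetric null set carrying the singular part of $\mu_U$ removed. Then $t=\langle1_{\mathcal S}\,x^*b_sx\rangle$ satisfies $t^2\le Ct$, so $t\le C$. Letting $r\to\infty$ and $s\downarrow0$ proves (2), and with it the claim.

It follows that $I-\Pi$ annihilates $\mathcal N^\perp$, so Ev can compute $T_n(I-\Pi)X$. She appends this vector to $Z[0],\dots,Z[n-1]$ and adds white noise of variance $1/k$. Apply Lemma A.3 to the symbol that stacks $G$ and $I-\Pi$, with noise $(U,0)$. This gives the lemma with
$$\beta_k=b_{1/k}+k(I-\Pi)^*(I-\Pi).\qquad∎$$

### Step 3: Bounding the intended receiver

In Steps 3 and 4 assume $I_r(I)<\infty$. By monotone convergence, $a=\lim_{s\downarrow0}a_s$ is finite a.e., $\log\det(I+a)$ is integrable, and $I_r(Q)=\langle L(a,Q)\rangle$. The symbol $a$ itself need not be integrable.

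**Lemma D.3.** *Let $\lambda>\lambda_0>0$. The observation of Rx can be simulated from channels $\mathcal G(A_n)$ such that, for all $\beta$ and $B_n$ as in Lemma D.1,*
$$\limsup_n\tfrac1n\Psi_\lambda(A_n,B_n)\le\langle\psi_{\lambda_0}(a,\beta)\rangle.$$

*Proof.* Put $\kappa=\lambda-\lambda_0$ and $\sigma=(a+\kappa I)^{-1}$. This symbol is bounded and has integrable log-determinant. Factor it as $\sigma=\Xi\Xi^*$ by (F2). For every $s>0$,
$$H\sigma H^*\preceq H(a_s+\kappa I)^{-1}H^*\preceq S_W+sI,$$
so $H\sigma H^*\preceq S_W$.

In distribution, therefore, $W=(H\Xi)*E+W'$ with $E$ white and $W'$ independent of $E$. Let $E_n$ collect $E[0],\dots,E[n-1]$. By causality, Rx observes $T_n(H)\big(X+T_n(\Xi)E_n\big)$ plus noise independent of $(X,E_n)$. This can be simulated from $\mathcal G(A_n)$, where
$$A_n=\Sigma_n^{-1},\qquad\Sigma_n=T_n(\Xi)T_n(\Xi)^T.$$
As $T_n(\Xi)$ is block triangular, $\log\det\Sigma_n=n\langle\log\det\sigma\rangle$.

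Fix $s>0$, and let $\Sigma_n'=T_n(\sigma+sI)$ and $\alpha=(\sigma+sI)^{-1}$. Then $\Sigma_n\preceq T_n(\sigma)\preceq\Sigma_n'$. Also $\Sigma_n'^{-1}\preceq T_n(\alpha)$, by a Schur complement in the Toeplitz matrix of the positive semidefinite symbol $\left(\begin{smallmatrix}\alpha^{-1}&I\\I&\alpha\end{smallmatrix}\right)$. For every $K$,
$$L(A_n,K)=\tfrac12\log\frac{\det(K+\Sigma_n)}{\det\Sigma_n}\le L(T_n(\alpha),K)+\tfrac12\log\frac{\det\Sigma_n'}{\det\Sigma_n}.$$
Lemma D.1 and (F2) now give
$$\limsup_n\tfrac1n\Psi_\lambda(A_n,B_n)\le\langle\psi_{\lambda_0+\kappa/2}(\alpha,\beta)\rangle+\langle L(a+\kappa I,sI)\rangle.$$

Since $\alpha\preceq a+\kappa I$, (9) gives $L(\alpha,Q)\le L(a,Q)+\frac\kappa2\operatorname{tr}Q$. So the first term is at most $\langle\psi_{\lambda_0}(a,\beta)\rangle$. The second tends to zero as $s\downarrow0$, by dominated convergence. ∎

### Step 4: Recovering the subspace constraint

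**Lemma D.4.** *For $p>0$ and the symbols of Lemma D.2,*
$$\inf_{\lambda>0,\,k}\big\{\lambda p+\langle\psi_\lambda(a,\beta_k)\rangle\big\}\le C_V(p).$$

*Proof.* Fix $\lambda$ and a frequency at which $a$ is finite and (14) and Lemma A.2 hold. The numbers $\psi_\lambda(a,\beta_k)$ are nonnegative and nonincreasing in $k$. Their maximizers $Q_k$ satisfy $\lambda\operatorname{tr}Q_k\le L(a,Q_k)$, so they are bounded and have a limit point $Q$. Since the $\beta_k$ increase, for every $l$,
$$0\le\lim_k\psi_\lambda(a,\beta_k)\le L(a,Q)-L(\beta_l,Q)-\lambda\operatorname{tr}Q.$$
By (14), this forces $\operatorname{range}Q\subseteq V$, and then $\lim_lL(\beta_l,Q)\ge L(b,Q)$. Hence
$$\lim_k\psi_\lambda(a,\beta_k)\le\psi_\lambda^V:=\sup_{Q\succeq0,\ \operatorname{range}Q\subseteq V}\{L(a,Q)-L(b,Q)-\lambda\operatorname{tr}Q\}.$$
By (8), all these functions of $\omega$ are bounded by the integrable function $L(a,I/2\lambda)$.

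Let $\Omega_1=0,\Omega_2,\dots$ be dense among the $\rho\times\rho$ positive semidefinite matrices. At each $\omega\in(0,\pi)$, choose the best of the matrices $\Phi_0\Omega_i\Phi_0^*$, $i\le l$, and extend by conjugate symmetry. This gives bounded symbols with range in $V$ whose objective values increase to $\psi^V_\lambda$ as $l\to\infty$. Dominated and monotone convergence yield
$$\lim_k\langle\psi_\lambda(a,\beta_k)\rangle\le\langle\psi_\lambda^V\rangle\le\sup_{p'\ge0}\{C_V(p')-\lambda p'\}.\tag{15}$$

The function $C_V$ is nondecreasing, and it is finite by (8). It is also concave. To see this, take two feasible spectra and $\theta\in(0,1)$. Lyapunov's theorem [27] says that the range of a finite atomless $\mathbb R^m$-valued measure is convex. So some subset of $(0,\pi)$ carries the fraction $\theta$ of both power integrals and both rate integrals. Use the first spectrum on this set and its reflection, and the second elsewhere.

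Let $\lambda^*\ge0$ be the slope of a supporting line of $C_V$ at $p$. For $\lambda>\lambda^*$, the right side of (15) is at most $C_V(p)-\lambda^*p$. Letting $\lambda\downarrow\lambda^*$ proves the lemma. ∎

### Step 5: Conclusion

Under (ii), take $\tilde X=0$. By Lemma D.4, choose $k$, $\lambda>\lambda_0>0$ and $\gamma>0$ with
$$\lambda p+\langle\psi_{\lambda_0}(a,\beta_k)\rangle<R-\gamma.$$
Lemmas D.2 and D.3 then give (a)–(c).

Under (i), take $\tilde X=T_n(I-\Pi)X$, which Ev can compute. The observation of Rx is
$$\big(T_n(H\Pi)X+W\big)+T_n(H)\tilde X,$$
so it suffices to simulate the link with transfer function $H\Pi$. Replacing $H$ by $H\Pi$ does not change $C_V$, because $\Pi Q\Pi^*=Q$ for every feasible $Q$.

For small $\theta>0$ the spectrum $\theta\Pi\Pi^*$ is feasible at power $p$. Since $C_V(p)<R$, Lemma A.2 and (8) give $I_r(\Pi\Pi^*)<\infty$. This is the condition $I_r(I)<\infty$ for the link $H\Pi$. Steps 3 and 4 therefore apply to that link, and we conclude as under (ii).

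The last sentence of the proposition follows from the first case in the proof of Lemma D.2. ∎

## Appendix E: Proof of Theorem 2

*Converse.* Let $R>0$ be $(\varepsilon,\delta)$-achievable, and let $p>0$ satisfy $C_V(p)<R$. Apply Proposition 3 and (5) with $E_0=np$ and $t=n^{2/3}$. This gives
$$\limsup_n\Pr(\hat M=M,\ \|X\|^2\le np)\le\delta,$$
and hence
$$\liminf_n\Pr(\|X\|^2>np)\ge1-\varepsilon-\delta.\tag{16}$$
Under the per-codeword constraint, (16) cannot hold at $p=P$. So $R\le C_V(P)$, and Proposition 1 gives equality for that constraint.

Now assume the average constraint. If $C_0(p)<R$, apply the same argument to a persistent eavesdropper with $G=0$. Her leakage is zero, so (16) improves to $1-\varepsilon$. Define
$$p^*=\inf\{p>0:C_V(p)\ge R\},\qquad p_0^*=\inf\{p>0:C_0(p)\ge R\}\le p^*.$$
By Fatou's lemma,
$$P\ge\int_0^\infty\liminf_n\Pr(\|X\|^2>np)\,dp\ge(1-\varepsilon-\delta)p^*+\delta p_0^*.$$
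In particular $p^*$ is finite.

For $\theta\in(0,1)$, choose $p>p^*$ and $p_0>p_0^*$ so that $(\theta p,\theta p_0)$ is feasible in (6). By (8), both $C_V(\theta p)$ and $C_0(\theta p_0)$ are at least $R+\frac{n_t}2\log\theta$. Letting $\theta\uparrow1$ shows that $R$ is at most (6).

*Achievability.* Let $(p,p_0)$ be feasible in (6), and let $0<R<R'<\min\{C_V(p),C_0(p_0)\}$. Proposition 1 gives a secure code of rate at least $R'$ and power $p$. Applied with $G=0$, it also gives a reliable code of rate at least $R'$ and power $p_0$. Map $\lceil e^{nR}\rceil$ messages into the two message sets by independent, uniformly random injections.

Independently of the message, Tx stays silent with probability $\varepsilon$, uses the second code with probability $\delta$, and uses the secure code otherwise. The per-symbol power is at most $P$. Convexity of total variation gives $\Delta(M;\mathbf Z)\le\delta+o(1)$ for every choice of the injections.

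Rx runs both decoders. If exactly one estimate lies in the image of its injection, Rx outputs the corresponding message. When either code is used, its own decoder is correct with probability $1-o(1)$. The other estimate is independent of the other injection, so it falls in that image with probability $O(e^{-n(R'-R)})$. Some fixed pair of injections therefore has error probability at most $\varepsilon+o(1)$. ∎
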